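# Average-Case Convergence Analysis of the Sum-Product Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum-product algorithm is usually run on the posterior distribution of a Markov random field given noisy data. Its standard convergence guarantees, however, are worst-case conditions that break down once the interactions are strong. This paper studies convergence on a finite graph, for unboundedly many iterations, when the data are random. For an attractive Ising prior on a random regular graph, observed in Gaussian noise, we prove that there is no convergence threshold. At every interaction strength and noise level, the algorithm converges geometrically from uniform messages with high probability, and its marginals are asymptotically exact. For inhomogeneous attractive priors with positive node potentials, we prove the same for arbitrary observation channels, on every bounded-degree graph in which no ball of radius $C\log\log n$ contains two cycles. For general discrete models with independent random potentials, we show that contraction in expectation suffices on these graphs. The scale $\log\log n$ is optimal, and on large square grids Gaussian observations do not move the convergence threshold at all.

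**Keywords:** Markov random fields; belief propagation; sum-product algorithm; average-case analysis; denoising.

## 1 Introduction

In many estimation problems, a signal is modeled as a Markov random field and each of its components is observed through a noisy channel. Optimal estimation requires the posterior marginals, which are commonly approximated by the sum-product (belief propagation) algorithm. On a graph with cycles the algorithm need not converge, and one would like to know whether it does so on typical data.

The standard guarantees treat the potentials as fixed. Tatikonda and Jordan [2] related convergence to uniqueness of the Gibbs measure on the computation tree. Ihler et al. [3] and Mooij and Kappen [4] gave contraction conditions. Roosta, Wainwright and Sastry [1] obtained conditions for ordinary and reweighted updates that improve with the strength of the observations, and illustrated them on an Ising prior observed in Gaussian noise. They noted that all such conditions are conservative, because contraction is demanded everywhere, and asked for average-case conditions.

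Two other lines of work bear on this question. Dembo and Montanari [5] and Koehler [6] proved convergence for attractive Ising models of any strength, provided that all node potentials have the same sign. Noisy observations destroy this property. Density evolution [7–9] and related calculations [10] do handle random data, but they let the graph grow before the number of iterations does, and so do not decide whether the algorithm converges on a given graph. Korada and Urbanke [11] justified exchanging these limits for certain decoders below their threshold. Averaged correlation decay has also been used to design other approximation algorithms [12, 13].

This paper answers the question of [1] for the ordinary sum-product algorithm. Our main result is that, for attractive binary models on locally tree-like graphs, the algorithm converges *at every interaction strength* when the data come from the model (Theorems 1 and 2). The posterior has node potentials of both signs, and we do not require it to have a unique fixed point. For general discrete models, we give an average-case criterion that is both necessary and sufficient for fast global convergence on random regular graphs (Theorem 10). Finally, we show that our restriction on short cycles is of the right order (Proposition 12).

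Section 2 provides background. Section 3 treats attractive binary models, and Section 4 treats general discrete models. Section 5 examines the effect of short cycles, and Section 6 concludes. The more technical proofs are in the appendices.

## 2 Background

### 2.1 Graphical models and observations

Let $G=(V,E)$ have $n$ vertices and degrees at most $d$, where $d\ge3$. A pairwise Markov random field on a finite alphabet has the form
$$p(x)\propto\exp\Big\{\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t)\Big\}.$$
We assume $|\theta_{st}(\cdot,\cdot)|\le\Theta$ and put $\gamma=\tanh\Theta$. Throughout, $n$ is sufficiently large and constants do not depend on it.

In the Ising model the alphabet is $\{-1,1\}$ and the potentials are $\theta_sx_s$ and $\theta_{st}x_sx_t$. The model is *attractive* if all $\theta_{st}>0$. By the FKG inequality [14], increasing functions are then nonnegatively correlated, and the distribution is stochastically increasing in the node potentials.

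Suppose that $X$ is drawn from an Ising prior, and that each $X_s$ is sent through its own independent channel, with output $Y_s$. The posterior is the Ising model with node potentials $\theta_s+h_s$, where
$$h_s=\tfrac12\log\frac{p(Y_s\mid X_s=1)}{p(Y_s\mid X_s=-1)}\in[-\infty,\infty].$$
Infinite values are interpreted as limits. In the *Gaussian model*, $Y_s=X_s+N(0,\sigma^2)$ and $h_s=Y_s/\sigma^2$.

### 2.2 The sum-product algorithm

The *children* of a directed edge $e=(t\to s)$ are the edges $(u\to t)$ with $u\ne s$. We denote this set by $\mathcal C(e)$. A log message $z_e$ is a function on the alphabet modulo constants, with norm $\|z_e\|=\frac12(\max z_e-\min z_e)$, and we set $\|z\|=\max_e\|z_e\|$. The parallel update is
$$F_e(z)(x_s)=\log\sum_{x_t}\exp\Big\{\theta_{st}(x_s,x_t)+\theta_t(x_t)+\sum_{e'\in\mathcal C(e)}z_{e'}(x_t)\Big\}.$$
When there are observations, $F$ uses the posterior potentials. We write $z^k=F^k(0)$ for the iterates from uniform messages. The approximate marginal $\tau_s(z)\propto\exp\{\theta_s+\sum_tz_{t\to s}\}$ is $d$-Lipschitz in $z$, in total variation.

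The first derivative of $F_e$ is a conditional expectation given $x_s$, and the second is a conditional covariance. Any two of these conditional laws are within $\gamma$ in total variation. This gives the standard bounds (cf. [3, 4]), valid for all node potentials:
$$\|F(z)\|\le\Theta,\qquad \|F_e(z)-F_e(z')\|\le\gamma\sum_{e'\in\mathcal C(e)}\|z_{e'}-z'_{e'}\|,\qquad \|DF\|,\|D^2F\|\le d^2.\tag{1}$$

In the Ising model a message is a real number, and
$$F_e(z)=f_e\Big(\theta_t+\sum_{e'\in\mathcal C(e)}z_{e'}\Big),\qquad f_e(u)=\operatorname{artanh}(\tanh\theta_{st}\tanh u).$$
For attractive models $F$ is monotone. A scalar used in place of a message vector denotes a constant vector.

### 2.3 Computation trees

For $e=(t\to s)$, the computation tree $T_N(e)$ consists of the non-backtracking walks $s,t,\dots$ with fewer than $N$ steps after $t$. It has root $t$ and levels $0,\dots,N-1$. The message $F^N_e(z)$ is the one sent by the root when the entries of $z$ are supplied on the *input edges*, which enter level $N-1$ from below.

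We call $(e,N)$ *tree-like* if the walks with at most $N$ steps after $t$ end at distinct vertices, none equal to $s$. The graph is *$R$-tangle-free* if every ball of radius $R$ induces a subgraph with at most one cycle.

Let $R=\lfloor\frac15\log_{d-1}n\rfloor$. With probability tending to one, a random $d$-regular graph is $R$-tangle-free [15]. The expected number of vertices whose $R$-ball is not a tree is $O(n^{2/5})$.

## 3 Convergence Analysis

### 3.1 Convergence for homogeneous models

We begin with the homogeneous prior of [1], in which $\theta_s=\theta_{\rm vx}$ and $\theta_{st}=\theta_{\rm ed}$.

**Theorem 1.** *Fix $d\ge3$, $\theta_{\rm ed}>0$, $\theta_{\rm vx}\in\mathbb R$ and $\sigma\in(0,\infty)$. Let $G$ be a uniformly random $d$-regular graph, draw $X$ from the homogeneous prior on $G$, and draw $Y$ from the Gaussian model. There are constants $C,c>0$ and $\kappa<1$ such that, with probability tending to one:*

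*(a) $F$ has a fixed point $z^*$ with $\|z^k-z^*\|\le\kappa^k$ for all $k\ge C\log\log n$;*

*(b) $\|\tau_s(z^*)-p(x_s\mid Y)\|_{\rm TV}\le n^{-c}$ for all but $\sqrt n$ vertices $s$.*

**Remarks:** Worst-case contraction requires $(d-1)\tanh\theta_{\rm ed}<1$. Theorem 1 has no such restriction, however weak the observations are. It controls every message at all later times, and reaches message accuracy $\epsilon$ in $O(\log\log n+\log(1/\epsilon))$ iterations. When $\theta_{\rm vx}=0$ and the interactions are strong, the prior has two phases, and uniform messages are an unstable fixed point of its updates. The theorem shows that the algorithm finds the correct phase from the data.

### 3.2 Extension to inhomogeneous models

If the prior has a positive bias, then the graph, the potentials and the channels can all be irregular.

**Theorem 2.** *Fix $d$, $\Theta$ and $B>0$. There are constants $C$, $n_0$ and $\kappa<1$, depending only on these, with the following property. Let $n\ge n_0$, and let $G$ be $R$-tangle-free with $R\ge C\log\log n$. Draw $X$ from an Ising prior with $0<\theta_{st}\le\Theta$ and $\theta_s\ge B$, and observe it through arbitrary channels. With probability at least $1-1/n$:*

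*(a) $F$ has a fixed point $z^*$ with $\|z^k-z^*\|\le\kappa^k$ for all $k\ge C\log\log n$;*

*(b) $\|\tau_s(z^*)-p(x_s\mid Y)\|_{\rm TV}\le\kappa^R$ for every $s$ whose $R$-ball is a tree.*

**Remarks:** The channels may differ between nodes, and may be noisy, exact or absent. With no observations, geometric convergence is due to Dembo and Montanari [5] and holds on any graph. With observations, the assumption on cycles is needed (Proposition 12).

### 3.3 From averages to convergence

Two auxiliary results underlie all of our theorems. Fix $\eta\in(0,\infty]$. For $j\ge0$ and $k\ge1$, define
$$D_{j,k}(e)=\operatorname{diam}\big\{F_e^k(z):\ \|z-z^j\|\le\eta\ \text{ or }\ \|z-z^{j+1}\|\le\eta\big\}.$$
This measures the effect, $k$ iterations later, of a perturbation or a one-step delay at time $j$. It is determined by the potentials on $e$ and $T_{j+k+1}(e)$. By (1),
$$D_{j,k}(e)\le2\Theta,\qquad D_{j,k+1}(e)\le\gamma\sum_{e'\in\mathcal C(e)}D_{j,k}(e').\tag{2}$$
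This recursion need not contract. Nevertheless, the fact that $\gamma<1$ turns exponential decay of the mean into a doubly exponential tail bound.

**Lemma 3.** *Consider a rooted tree with at most $d$ children per vertex, in which level $i$ is assigned height $k-i\ge1$. Let $A\ge1$ and $\lambda\in(0,1)$. Suppose that random variables $D_v\in[0,A]$ satisfy:*

*(i) $D_v\le\gamma\sum_{c\text{ child of }v}D_c$ whenever $v$ has height at least two;*

*(ii) $\mathbb ED_v\le A\lambda^{\operatorname{height}(v)}$;*

*(iii) $\mathbb E[D_c^pD_{c'}^p]\le A\,\mathbb ED_c^p\,\mathbb ED_{c'}^p$ for distinct siblings $c,c'$ and all $p\ge1$.*

*Then $\mathbb P[D_{\rm root}>\kappa^k]\le\exp(-e^{\alpha k})$ for $k\ge k_0$, where $\kappa<1$, $\alpha>0$ and $k_0$ depend only on $(d,\gamma,A,\lambda)$.*

The second result is deterministic. It says that stability over a finite window of iterations forces convergence for all time.

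**Proposition 4.** *Fix $d,\Theta,\eta,j_0$ and $\kappa\in(0,1)$. There are $L$, $K_0$ and $\kappa_1<1$ with the following property. Suppose that $K\ge K_0$, that $G$ is $LK$-tangle-free, and that $D_{j,k}(e)\le\kappa^k$ whenever*
$$j\ge j_0,\qquad k\ge K,\qquad j+k+1\le LK,\qquad (e,j+k+1)\text{ is tree-like}.$$
*Then $F$ has a fixed point $z^*$ with $\|z^k-z^*\|\le\kappa_1^k$ for all $k\ge LK$. If $\eta=\infty$, the same bound holds from every initial vector.*

See Appendices A and B for the proofs. We will always take
$$K=\lceil(2/\alpha)\log\log n\rceil.\tag{3}$$
For $k\ge K$, the bound of Lemma 3 is then at most $e^{-\log^2n}$, which survives multiplication by any fixed power of $n$.

### 3.4 Proof of Theorem 2

The key observation is that data drawn from the model cannot, on average, increase its sensitivity. For an attractive Ising model on a rooted tree with node potentials $\varphi$, let $m(\varphi)$ be the mean of the root variable, and let $\mathbb P_\varphi$ be the joint law of $(X,h)$.

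**Lemma 5.** *If $\varphi\le\psi$, then $\mathbb E_\psi\,m(\varphi+h)\ge m(\varphi)$ and $\mathbb E_\varphi\,m(\psi+h)\le m(\psi)$.*

*Proof.* The laws of $h_s$ given $X_s=1$ and $X_s=-1$ have increasing likelihood ratio $e^{2h_s}$, so the first dominates the second. Since $m$ is increasing, so is $x\mapsto\mathbb E[m(\varphi+h)\mid X=x]$. Therefore
$$\mathbb E_\psi\,m(\varphi+h)\ge\mathbb E_\varphi\,m(\varphi+h)=m(\varphi),$$
where the equality holds because $m(\varphi+h)$ is the posterior mean under $\mathbb P_\varphi$. The second inequality is symmetric. □

To control the prior, we use a contraction of Lee–Yang type [16] that allows signed weights.

**Lemma 6.** *On a finite rooted tree, let $\beta_v\in(0,1)$ and $|\zeta_v|\le\zeta<1$, and define*
$$y_v=\zeta_v\prod_{c\text{ child of }v}\omega_c,\qquad \omega_v=\frac{\beta_v+y_v}{1+\beta_vy_v}.\tag{4}$$
*Then $|\omega_v|<1$. Changing the $\zeta_v$ within $[-\zeta,\zeta]$ at levels $r$ and beyond changes $\omega_{\rm root}$ by at most $2\zeta^r\operatorname{artanh}\zeta$.*

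*Proof.* By induction, $|y_v|\le\zeta$ and $\operatorname{artanh}\omega_v=\operatorname{artanh}\beta_v+\operatorname{artanh}y_v$. Put $P=\prod_c|\omega_c|$. Superadditivity of $\sinh$ gives $\sum_c(|\omega_c|^{-1}-|\omega_c|)\le P^{-1}-P$. Hence
$$\sum_c\Big|\frac{\partial\operatorname{artanh}y_v}{\partial\operatorname{artanh}y_c}\Big|=\frac{|\zeta_v|P\sum_c(|\omega_c|^{-1}-|\omega_c|)}{1-\zeta_v^2P^2}\le\frac{\zeta(1-P^2)}{1-\zeta_v^2P^2}\le\zeta,$$
with the case $P=0$ following by continuity. Iterating over $r$ levels proves the claim. □

Let $\bar F$ be the update map of the prior, and set $\eta=B/(2d)$, $j_0=0$ and $\zeta=e^{-B}$. In the variables $\omega=e^{-2z}$, the map $\bar F$ takes the form (4), with $\beta=e^{-2\theta_{st}}$ and $\zeta_t=e^{-2\theta_t}$. Input messages that are at least $-\eta$ can be absorbed into the last level while keeping $0<\zeta_t\le\zeta$. Since $\omega\ge e^{-2\Theta}$ for positive weights, Lemma 6 gives
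$$\|\bar F^k(a)-\bar F^k(a')\|\le C\zeta^k\qquad\text{for all }a,a'\ge-\eta.\tag{5}$$

For tree-like $(e,N)$, let $Q_a$ be the law of $(X,h)$ on $T_N(e)$ when $X$ follows the prior on that tree with input messages $a$. We need to transfer very rare events from $Q_a$ to $G$, so we compare densities.

**Lemma 7.** *There are $c\in(0,\frac12]$ and $C$ such that, if $(e,N)$ is tree-like and $N\le cR$, the true law of $(X,h)$ on $T_N(e)$ is at most $CQ_a$ for some $a$ with entries in $[0,\Theta]$.*

*Proof.* Write $e=(t\to s)$ and $T=T_N(e)$. It suffices to compare the laws of $X_T$. By deleting at most one edge, we turn the $R$-ball around $t$ into a tree $H$ containing $T$, its input edges and $e$. This changes probabilities by a factor of at most $e^{2\Theta}$.

Let $S$ be the sphere of radius $R$ around $t$ in $G$. Summing out the variables outside the ball produces a factor $\sum_{I\subseteq S}c_I\prod_{v\in I}x_v$. All $c_I$ are nonnegative, as one sees by expanding each factor as $e^{\theta x}=\cosh\theta+x\sinh\theta$. Thus the law of $X_T$ is proportional to
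$$w_T(x_T)\sum_{I\subseteq S}c_I\prod_{(v\to u)}\Psi^I_{v\to u}(x_u).$$
Here $w_T$ is the Ising weight on $T$, and the product is over the edges of $H$ entering $T$. The function $\Psi^I$ is the unnormalized sum-product message on $H$ with an extra factor $x_v$ at each $v\in I$.

The ratios $\omega^I=\Psi^I(-1)/\Psi^I(1)$ obey (4), with the sign of $\zeta_v$ reversed on $I$. Moreover $\Psi^I(1)>0$ by induction, since $1+\beta_vy_v>0$. On each of the at most $d^{N+1}$ entering edges, Lemma 6 gives $\omega^I/\omega^\emptyset=1+O(\zeta^{R-N})$, uniformly in $I$. For small $c$, the product of any subset of these ratios lies in $[\frac12,2]$.

It follows that the law of $X_T$ is at most four times its law under the prior on $H$. That law is the prior on $T$ with input messages in $[0,\Theta]$ and one further message entering the root. Removing the latter costs a factor $e^{2\Theta}$. □

We complete the proof in three steps.

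*Step 1: means.* Put $U^k=F^k(\Theta+\eta)$, and let $\xi_{t\to s}=\theta_{st}X_t$ be the message sent by a vertex whose value is revealed. Note that $\tanh F_e^k(z)$ is $\tanh\theta_{st}$ times the root mean on the computation tree. The restriction of $Q_a$ to the first levels of the tree is again the prior, with input messages in $[0,\Theta]$. For $j+k\le N$, Lemma 5 therefore gives
$$\mathbb E_{Q_a}\tanh F^k_e(z^j-\eta)\ge\tanh\bar F_e^k(\bar F^j(0)-\eta),\tag{6}$$
$$\mathbb E_{Q_a}\tanh U_e^k\le\tanh\bar F^k_e(\Theta+\eta).\tag{7}$$
In (6), subtracting $\eta$ amounts to lowering the node potentials on level $k-1$. For $k<N$, the root mean computed from $\xi$ is the conditional mean given $h$ and the variables on level $k$, so
$$\mathbb E_{Q_a}\tanh F_e^k(\xi)=\tanh\bar F_e^N(a).\tag{8}$$

By monotonicity, $U^k$ dominates both $F^k(z^j-\eta)$ and $F^k(\xi)$. Since $\tanh$ is bi-Lipschitz on $[-\Theta,\Theta]$, relations (5)–(8) give constants $A$ and $\lambda<1$ such that, for $j\ge j_0$,
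$$\mathbb E_{Q_a}\big[U_e^k-F_e^k(z^j-\eta)\big]\le A\lambda^k,\qquad \mathbb E_{Q_a}\big[U_e^k-F_e^k(\xi)\big]\le A\lambda^k.\tag{9}$$
Define $D'_k(e)=|F_e^k(\xi)-z_e^k|$, which also satisfies (2). Monotonicity gives
$$D_{j,k}(e)\le\sum_{i\in\{j,j+1\}}\big[U_e^k-F_e^k(z^i-\eta)\big]$$
and, for $k>j_0$,
$$D'_k(e)\le\big[U_e^k-F_e^k(\xi)\big]+\big[U_e^{k-j_0}-F_e^{k-j_0}(z^{j_0}-\eta)\big].$$
Both quantities thus have mean $O(\lambda^k)$ under $Q_a$, on trees with $j+k+1$ and $k+1$ levels respectively.

*Step 2: convergence.* We apply Lemma 3 under $Q_a$ to each of these two families.

- Condition (i) is (2).
- The law of any subtree is within a factor $e^{2\Theta}$ of its own $Q_a$, so Step 1 gives (ii).
- Sibling subtrees are independent given the parent variable, and conditioning on that variable changes the law of a subtree by a factor of at most $e^{4\Theta}$. This gives (iii).

Choose $K$ by (3), and take the constant in the theorem so large that $LK<\lfloor cR\rfloor$. By Lemmas 3 and 7 and a union bound, the hypothesis of Proposition 4 holds with probability at least $1-n^{-2}$. This proves (a).

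*Step 3: accuracy.* Let $k=\lfloor cR\rfloor-1$, and let $\mathcal E$ be the event that $D'_k(e)>\kappa^k$ for some tree-like $(e,k+1)$. The same bounds give $\mathbb P[\mathcal E]\le n^{-2}\kappa^k$. By Markov's inequality, $\mathbb P[\mathcal E\mid G,Y]\le\kappa^k$ with probability at least $1-n^{-2}$.

If the $R$-ball at $s$ is a tree, then $\tau_s(F^k(\xi))$ is the law of $X_s$ given $Y$ and the variables at distance $k+1$. Averaging over those variables yields
$$\|p(x_s\mid Y)-\tau_s(z^k)\|_{\rm TV}\le d\kappa^k+\mathbb P[\mathcal E\mid G,Y].$$
Together with (a), this proves (b), after increasing $\kappa$. □

### 3.5 Proof of Theorem 1

Take $R=\lfloor\frac15\log_{d-1}n\rfloor$ and $\Theta=\theta_{\rm ed}$, and write $f$ for $f_e$. If $\theta_{\rm vx}\ne0$, the claim follows from Theorem 2, after a global sign change if needed. So let $\theta_{\rm vx}=0$.

Suppose first that $(d-1)\gamma\le1$. Given $(G,X)$, the $h_s$ are independent Gaussians. Since $0<f'(u)<\gamma$ for $u\neq0$, the matrix in Corollary 11 below has row sums bounded by a constant less than one. That corollary, whose proof relies only on Section 3.3, gives the claim.

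Now suppose that $(d-1)\gamma>1$. On constant vectors $\bar F$ acts as $g(a)=f((d-1)a)$. On $[0,\infty)$ this function is increasing, bounded and strictly concave, with $g(0)=0$ and $g'(0)>1$. It therefore has a unique positive fixed point $a_+$. This point attracts all of $(0,\infty)$, and does so at a uniform geometric rate on $[a_+/2,\infty)$. We set $\eta=a_+/4$ and work under $Q_{a_+}$.

Inequality (6) is no longer useful, because $\bar F^j(0)=0$. The following replacement shows that the observations break the symmetry.

**Lemma 8.** *There is $a_0>0$ such that, for $j,k\ge1$ with $j+k\le N$,*
$$\mathbb E_{Q_{a_+}}\tanh F_e^k(z^j-\eta)\ge\tanh g^k\big(g^{j-1}(a_0)-\eta\big).$$

*Proof.* Restrict to the first $j+k$ levels, where $Q_{a_+}$ has node potential $b=(d-1)a_+$ on the leaves and zero elsewhere. Let $\varphi$ equal $-(d-1)\eta$ on level $k-1$ and zero elsewhere. Then $\tanh F_e^k(z^j-\eta)=\gamma\,m(\varphi+h)$. Put $\epsilon=\frac14e^{-2\Theta}\tanh b$, and define $\widetilde{\mathbb P}$ by
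$$\frac{d\widetilde{\mathbb P}}{d\mathbb P_\varphi}\propto\prod_{v\text{ leaf}}(1+\epsilon\tanh h_v).$$

This density depends only on $h$, so it leaves the posterior unchanged. Hence $\widetilde{\mathbb E}\,m(\varphi+h)=\widetilde{\mathbb E}X_{\rm root}$. Under $\widetilde{\mathbb P}$, the vector $X$ follows the Ising model with potentials $\varphi$ and an added potential
$$b_0=\operatorname{artanh}\big(\epsilon\,\mathbb E[\tanh h_v\mid X_v=1]\big)>0$$
on each leaf. With $a_0=f(b_0)$, the right side of the lemma is therefore $\gamma\,\widetilde{\mathbb E}\,m(\varphi+h)$.

Write $v'$ for the parent of $v$. After the leaf variables are summed out, the density of $Q_{a_+}$ with respect to $\widetilde{\mathbb P}$ is proportional to
$$\exp\Big\{-\sum_u\varphi_uX_u\Big\}\prod_{v\text{ leaf}}\frac{1+\tanh b\,\tanh(\Theta X_{v'}+h_v)}{1+\epsilon\tanh h_v}.$$
This is increasing in $X$. It is also increasing in each $h_v$, since its logarithmic derivative at a leaf is at least $(\frac12e^{-2\Theta}\tanh b-2\epsilon)\operatorname{sech}^2h_v=0$.

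Under $\widetilde{\mathbb P}$, the $h_v$ are independent given $X$, with likelihood ratios still proportional to $e^{2h_v}$. Each can thus be written as an increasing function of $X_v$ and an independent uniform variable. By the FKG inequality, increasing functions of $(X,h)$ are nonnegatively correlated under $\widetilde{\mathbb P}$. Applying this to the density and to $m(\varphi+h)$ gives $\mathbb E_{Q_{a_+}}m(\varphi+h)\ge\widetilde{\mathbb E}\,m(\varphi+h)$. □

Choose $j_0\ge1$ so that $g^{j-1}(a_0)\ge3a_+/4$ for all $j\ge j_0$. Then Lemma 8, (7) and (8) yield (9) for $a=a_+$.

It remains to replace Lemma 7. Montanari, Mossel and Sly [17] identified the local limit of the prior as a mixture of two phases. We need the following version for rare events, proved in Appendix C.

**Lemma 9.** *There are $c,C>0$ and an event $\mathcal B$ of probability at most $n^Ce^{-c\sqrt n}$ with the following property. Let $N\le cR$, and let $\mathcal A$ be a set of configurations $(x,h)$ on the $(d-1)$-ary tree with $N$ levels, invariant under global sign change and tree automorphisms. Then*
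$$\mathbb P\big[\mathcal B^c\text{ holds and some tree-like }(e,N)\text{ carries a configuration in }\mathcal A\big]\le n^CQ_{a_+}(\mathcal A).$$

The events $\{D_{j,k}(e)>\kappa^k\}$ and $\{D'_k(e)>\kappa^k\}$ have these invariances. The factor $n^C$ is absorbed by the choice (3), and $\mathbb P[\mathcal B]$ is smaller than every power of $n$. Steps 2 and 3 of Section 3.4 therefore apply and complete the proof. □

## 4 Convergence for General Discrete Models

We now allow any finite alphabet and any interactions. Let $D_k(e)$ be the diameter of the range of $F^k_e$, which is $D_{j,k}(e)$ with $\eta=\infty$. Worst-case conditions make $D_k(e)$ small for every edge. For independent potentials, it is enough that it be small in expectation.

**Theorem 10.** *Fix $d,\Theta,A$ and $\lambda<1$. There are $C$ and $\kappa<1$ with the following property. Let $G$ be $R$-tangle-free with $R\ge C\log\log n$, let the node and edge potentials be independent, and suppose that*
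$$\mathbb ED_k(e)\le A\lambda^k\qquad\text{for all tree-like }(e,k).\tag{10}$$
*Then with probability at least $1-1/n$, the map $F$ has a unique fixed point $z^*$, and $\|F^k(z)-z^*\|\le\kappa^k$ for all $z$ and all $k\ge C\log\log n$. Moreover, $\|\tau_s(z^*)-p(x_s)\|_{\rm TV}\le\kappa^R$ whenever the $R$-ball at $s$ is a tree.*

*Proof.* In a tree-like computation tree, sibling variables depend on disjoint sets of potentials and are therefore independent. Lemma 3, the choice (3) and a union bound verify the hypothesis of Proposition 4 with $\eta=\infty$. This gives convergence from every initial vector, and hence uniqueness.

Conditioning on the variables at distance $R$ from $s$ expresses $p(x_s)$ as an average of vectors of the form $\tau_s(F^{R-1}(z))$. This gives the last claim, after adjusting the constants. □

**Remarks:** For i.i.d. node potentials and i.i.d. symmetric edge potentials on random regular graphs, condition (10) is also necessary. Suppose that the convergence bound holds with probability at least $\frac12$ for all large $n$. Given $k$, take $n$ of order $d^{6k}$. With high probability the graph contains $\sqrt n$ disjoint tree-like copies of $T_k$, whose values of $D_k$ are independent. All of these values are at most $2\kappa^k$ with probability at least $\frac13$. Hence $\mathbb P[D_k>2\kappa^k]=O(n^{-1/2})=O(d^{-3k})$, which implies (10).

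For binary models, (10) follows from an explicit matrix condition.

**Corollary 11.** *Consider an Ising model with fixed edge potentials of any signs and independent node potentials. For $e=(t\to s)$, define*
$$\bar L_e=\sup\Big\{\mathbb E\,|f_e'(\theta_t+x)|:\ |x|\le\sum_{(u\to t)\in\mathcal C(e)}|\theta_{ut}|\Big\},\qquad \bar M_{e,e'}=\bar L_e\,\mathbf 1\{e'\in\mathcal C(e)\}.$$
*If $\|\bar M^k\|_\infty\le A\lambda^k$ for all $k$, with $\lambda<1$, then Theorem 10 applies. In particular, it applies if the $\theta_t$ have densities bounded by a constant $\phi$ with $2(d-1)\Theta\phi<1$.*

*Proof.* Let $k\ge2$ and let $(e,k)$ be tree-like. The sum of the incoming messages ranges over an interval of length at most $\sum_{e'\in\mathcal C(e)}D_{k-1}(e')$. This interval is independent of $\theta_t$ and lies in the stated range of $x$. Integrating $|f'_e(\theta_t+x)|$ over it gives
$$\mathbb ED_k(e)\le\bar L_e\sum_{e'\in\mathcal C(e)}\mathbb ED_{k-1}(e'),$$
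and (10) follows. The last claim holds because $\int|f_e'|=2|\theta_{st}|$. □

For unit edge weights, $\bar M$ is the matrix of [1, Theorem 2] with the derivative replaced by its expectation. Bounded densities were used to obtain decay in expectation in [12]. The new conclusion here is convergence of the algorithm on the finite graph.

## 5 The Effect of Short Cycles

Short cycles allow a small region with atypical data to sustain an oscillation.

**Proposition 12.** *Consider the homogeneous prior and the Gaussian model, with any $\theta_{\rm vx}$ and any $\sigma\in(0,\infty)$.*

*(a) If $3\tanh\theta_{\rm ed}>1$, then on the square grid with $n$ vertices, $z^k$ fails to converge with probability at least $1-e^{-cn}$.*

*(b) If $(d-1)\tanh\theta_{\rm ed}>1$, there is a sequence of $d$-regular graphs of girth at least $c\log\log n$ on which $z^k$ fails to converge with probability tending to one.*

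**Remarks:** By (1), the algorithm always converges on the grid when $3\tanh\theta_{\rm ed}<1$. On large grids the threshold is therefore $\operatorname{artanh}\frac13$ at every noise level. The gains found in [1] on a grid with 100 nodes do not persist as $n\to\infty$, although the fraction of oscillating messages may be very small.

Part (b) shows that the scale $\log\log n$ in Theorem 2 is optimal. The proof is conditional on $X$, and the condition of Corollary 11 holds for small $\sigma$, so the scale is optimal in Theorem 10 as well.

*Proof.* Put $\Theta=\theta_{\rm ed}$, and let $\theta_v$ denote the posterior node potentials. Our graphs are bipartite, with a proper coloring $\chi(v)=\pm1$. The variables $y^k_{t\to s}=(-1)^{k-1}\chi(t)z^k_{t\to s}$ satisfy
$$y^{k+1}_e=f\Big((-1)^k\chi(t)\theta_t+\sum_{e'\in\mathcal C(e)}y^k_{e'}\Big).\tag{11}$$
If some $y_e^k$ stays above a positive constant, then $z_e^k$ alternates in sign and does not converge.

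(a) The non-backtracking matrix of an $\ell\times\ell$ box is irreducible for $\ell\ge3$. Its spectral radius is at least the average degree minus one [18], which is $3-4/\ell$. Fix $\ell$ so that this exceeds $1/\gamma$, and let $w>0$ be the Perron vector. Let $F^\circ$ be the update on the isolated box with zero node potentials. Then $F^\circ(\delta w)>\delta w$ in every coordinate for all small $\delta>0$.

Give each box vertex $v$ the potential $\chi(v)r_v\Theta$, where $r_v$ is its number of outside neighbors. Give those neighbors the potential $-\chi(v)\cdot\infty$. From iteration one onward, the outside messages cancel the node potentials exactly. Thus $y^{k+1}=F^\circ(y^k)$ inside the box for $k\ge1$.

The vector $y^1$ is nonnegative there, and positive along the boundary cycle. Positivity persists on that cycle and spreads to all edges of the box. So $y^{k_1}>\delta w$ for some $k_1$ and some small $\delta$.

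Both strict inequalities survive if the box potentials are slightly perturbed and the infinite potentials are replaced by sufficiently large finite ones. This holds whatever the other potentials are, because all messages are bounded by $\Theta$. By monotonicity, $y^k\ge\delta w$ for all $k\ge k_1$. Given $X$, each of $\Omega(n)$ well-separated boxes has such potentials independently, with probability bounded away from zero.

(b) There are arbitrarily large bipartite $d$-regular graphs $H$ of girth at least $c\log|H|$; take bipartite double covers of the graphs in [19]. Let $G$ consist of $\lceil e^{|H|^2}\rceil$ disjoint copies of $H$, so that $\log\log n\sim2\log|H|$.

Since $(d-1)\gamma>1$, we can choose $0<u_1<u_2<(d-1)f(u_1)$. Given $X$, each copy independently satisfies $\chi(v)\theta_v\in[u_1,u_2]$ for all $v$ with probability at least $e^{-C|H|}$. With probability tending to one, some copy does. On that copy, induction in (11) gives $y^k\ge f(u_1)$ for odd $k$, and $y^k\ge f((d-1)f(u_1)-u_2)>0$ for even $k\ge2$. □

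## 6 Discussion

On graphs that are tree-like at scale $\log\log n$, convergence of the sum-product algorithm follows from averaged stability on the computation tree. For the attractive models considered here, data drawn from the model provide that stability at every interaction strength. Below this scale, rare regions can prevent convergence.

Our results concern unit edge weights. A reweighted message also depends on the reverse message along its edge, so the sibling decoupling used in Lemma 3 is lost, and the corresponding question remains open. Another open case is that of frustrated models which are stable only in mean square, where a different norm would be needed.

## A Proof of Lemma 3

We use a moment recursion in the spirit of those for multiplicative cascades [20]. Let $N_i(p)$ be the largest $L^p$ norm of a variable of height $i$. Separating the largest term of a sum gives
$$\sum_cD_c\le\max_cD_c+d\max_{c\ne c'}\sqrt{D_cD_{c'}}.$$
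For $p\ge2$, conditions (i) and (iii) therefore yield
$$N_{i+1}(p)\le\gamma d^{1/p}N_i(p)+d(Ad^2)^{1/p}N_i(p/2)\le\gamma d^{1/p}N_i(p)+Ad^2N_i(p/2).$$

Choose $p_0\ge1$ with $\gamma d^{1/p_0}\le\sqrt\gamma$, and then $\beta<1$ exceeding both $\sqrt\gamma$ and $\lambda^{1/p_0}$. Put $W=Ad^2/(\beta-\sqrt\gamma)$. We claim that
$$N_i(2^rp_0)\le W^{r+1}\beta^i\qquad\text{for all }r\ge0,\ i\ge1.$$
For $r=0$, this follows from (ii) and $D_v\le A$, which give $N_i(p_0)\le A\lambda^{i/p_0}$. For $i=1$, it follows from $A\le W\beta$. The remaining cases follow by induction, because $\sqrt\gamma\,W+Ad^2=\beta W$.

Set $\kappa=\sqrt\beta$, and for large $k$ take the largest $r$ with $W^{r+1}\kappa^k\le1/e$. Markov's inequality with exponent $2^rp_0$ gives $\mathbb P[D_{\rm root}>\kappa^k]\le\exp(-2^r)$. Since $r$ grows linearly in $k$, the lemma follows. □

## B Proof of Proposition 4

Exponential stability of a smooth system implies that of its linearization [21]. We need a version of this principle that uses only a finite horizon, with constants independent of the dimension.

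**Lemma 13.** *Let $F$ be a $C^2$ map of a finite-dimensional normed space with $\|DF\|,\|D^2F\|\le M$, where $M\ge3$. Let $\eta>0$ and $0<\epsilon\le\frac19$. There are $L$ and $K_0$, depending only on $(M,\eta,\epsilon)$, with the following property. Suppose that $K\ge K_0$ and that a point $r$ satisfies*

*(i) $\|F(r)-r\|\le M^{-5LK}$;*

*(ii) $\|F^k(z)-F^k(r)\|\le e^{-9\epsilon k}$ whenever $\|z-r\|\le\eta$ and $K\le k\le LK$.*

*Then $F$ has a fixed point $z^*$ such that $\|F^k(z)-z^*\|\le e^{-\epsilon k/2}$ for all $k\ge0$ and all $z$ with $\|z-r\|\le M^{-3LK}$.*

*Proof.* Put $J=DF(r)$, $\ell=\lceil\epsilon^{-1}\log M\rceil$ and $L=\ell^{2\ell}$. We first show that
$$\|J^q\|\le e^{-\epsilon q}\quad\text{for some }q\in[K,LK].\tag{12}$$

Suppose not. For $0\le i\le2\ell$, let $k_i=\ell^iK$ and $\mu_i=\|J^{k_i}\|^{1/k_i}\in[e^{-\epsilon},M]$. Some $i<2\ell$ satisfies $\mu_{i+1}\ge e^{-\epsilon}\mu_i$, since otherwise $\mu_{2\ell}<1/M$. Set $k=k_{i+1}$ and $\mu=\max(\mu_i,1)$. Submultiplicativity and the bound $M^{k_i}\le e^{\epsilon k}$ give
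$$\|J^k\|\ge e^{-2\epsilon k}\mu^k,\qquad \|J^j\|\le e^{\epsilon k}\mu^j\quad\text{for all }j\ge0.$$

Choose $u_0$ of norm $\delta=e^{-6\epsilon k}\mu^{-k}\le\eta$ with $\|J^ku_0\|=\|J^k\|\delta$, and define $u_{j+1}=F(r+u_j)-F(r)$. We claim that
$$\|u_j-J^ju_0\|\le\tfrac12e^{-2\epsilon k}\mu^j\delta\qquad\text{for }j\le k.$$
If this holds for all $l<j$, then $\|u_l\|\le2e^{\epsilon k}\mu^l\delta$ for those $l$. Taylor's formula then gives
$$\|u_j-J^ju_0\|\le\sum_{l<j}\|J^{j-1-l}\|\,\tfrac M2\|u_l\|^2\le2Mk\,e^{3\epsilon k}\mu^{j+k}\delta^2=2Mk\,e^{-3\epsilon k}\mu^j\delta,$$
which proves the claim for large $K$. In particular, $\|u_k\|\ge\frac12e^{-8\epsilon k}$.

On the other hand, $\|F^k(r+u_0)-(r+u_k)\|$ and $\|F^k(r)-r\|$ are both at most $M^k\|F(r)-r\|\le M^{-4LK}$. By (ii), $\|u_k\|\le3e^{-9\epsilon k}$. For large $K$ this is a contradiction, which proves (12).

Let $\mathcal U$ be the closed ball of radius $M^{-3LK}$ about $r$. For $z\in\mathcal U$ we have $\|F^j(z)-r\|\le2M^{j-3LK}$. The chain rule gives
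$$\|D(F^q)(z)-J^q\|\le2qM^{2q-3LK}\le e^{-\epsilon q}.$$
Thus $F^q$ has Lipschitz constant at most $e^{-\epsilon q/2}\le\frac12$ on $\mathcal U$, and it moves $r$ by at most $M^{-4LK}$. It therefore maps $\mathcal U$ into itself and has a unique fixed point $z^*$ there, within $2M^{-4LK}$ of $r$.

The point $F(z^*)$ also lies in $\mathcal U$ and is fixed by $F^q$, so $F(z^*)=z^*$. Finally, for $z\in\mathcal U$,
$$\|F^k(z)-z^*\|\le2M^{q-3LK}e^{-\epsilon(k-q)/2}\le e^{-\epsilon k/2}.\qquad\square$$

*Proof of Proposition 4.* We first remove the restriction to tree-like pairs. Let $e=(t\to s)$ be arbitrary, and let $j\ge j_0$, $k\ge2K$ and $N=j+k+1\le LK$. Expand $D_{j,k}(e)$ using (2). Stop at a descendant $e'$ of generation $i$ as soon as $(e',N-i)$ is tree-like or $i=\lfloor k/2\rfloor$.

Each generation has at most two descendants that are not tree-like. Indeed, the $N$-ball about $t$ has at most one cycle. The walk defining such a descendant must end with an edge of that cycle, or be extendable without backtracking so that it does. It is therefore an initial segment of one of the two walks that go from $t$ to the cycle and then around it.

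It follows that at most $2d$ tree-like terms are stopped in each generation. For large $K$,
$$D_{j,k}(e)\le2d\sum_{i\le k/2}\gamma^i\kappa^{k-i}+4\Theta\gamma^{\lfloor k/2\rfloor}\le e^{-9\epsilon k},\tag{13}$$
where $\epsilon\in(0,\frac19]$ depends only on $\gamma$ and $\kappa$.

Apply Lemma 13 with $M=d^2$, with $\min(\eta,1)$ in place of $\eta$, and with $2K$ in place of $K$. Let $L_0$ be the constant it provides. Choose an integer $L_1\ge2$ with $e^{-9\epsilon L_1}\le M^{-10L_0}$, and put $j_1=j_0+L_1K$ and $r=z^{j_1}$. Take $L$ large enough that $LK\ge2j_1+2L_0K+1$.

Condition (i) follows from (13) with $(j,k)=(j_0,L_1K)$, and condition (ii) follows from (13) with $j=j_1$. Hence, for $k\ge LK$,
$$\|z^k-z^*\|\le e^{-\epsilon(k-j_1)/2}\le e^{-\epsilon k/4}.$$
If $\eta=\infty$, then (13) places $F^{j_1}(z)$ within $M^{-10L_0K}$ of $r$ for every $z$, so the same bound holds from every initial vector. □

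## C Proof of Lemma 9

We use the planting method [22] in the configuration model, which yields a simple graph with probability bounded away from zero. The *type* of a labeled pairing is the symmetric law $\nu(x,x')$ of the labels at the two ends of a uniformly chosen half-edge. Let $\pi$ be its marginal. With $\mathsf H$ denoting entropy, put
$$\Phi(\nu)=\tfrac d2\Theta\sum_{x,x'}xx'\nu(x,x')+\tfrac d2\mathsf H(\nu)-(d-1)\mathsf H(\pi).$$
By Stirling's formula, the expected total Ising weight of labelings of type $\nu$ is at most $n^Ce^{n\Phi(\nu)}$.

Ruozzi [23] proved that the log partition function of an attractive binary model is at least its Bethe functional at any locally consistent marginals. On every $d$-regular graph, the partition function is therefore at least $e^{n\max\Phi}$. Consequently, every event $\mathcal E$ satisfies
$$\mathbb P[\mathcal E]\le n^C\sum_\nu e^{-n(\max\Phi-\Phi(\nu))}\,\mathbb P^\nu[\mathcal E].\tag{14}$$
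Here $\mathbb P^\nu$ is uniform on labeled pairings of type $\nu$, followed by the Gaussian channel. The sum has polynomially many terms.

The function $\Phi$ has infinite slope in some inward direction at each boundary point, so its maxima are interior. Its interior critical points are
$$\nu_a(x,x')\propto\exp\{\Theta xx'+(d-1)a(x+x')\},$$
where $a\in\{0,\pm a_+\}$ is a fixed point of $g$. At $\nu_0$, the second derivative with respect to the mean of $\pi$, at fixed $\sum xx'\nu(x,x')$, is $d-1-d/(1+\gamma)>0$. The maximizers are thus $\nu_{\pm a_+}$.

Since $\Phi$ is analytic near these two points, the Łojasiewicz inequality and compactness give
$$\max\Phi-\Phi(\nu)\ge c\operatorname{dist}\big(\nu,\{\nu_{\pm a_+}\}\big)^p$$
for some $p\ge1$. Put $\delta=1/(2p)$, and let $\mathcal B$ be the event that this distance exceeds $n^{-\delta}$. By (14), $\mathbb P[\mathcal B]\le n^Ce^{-c\sqrt n}$.

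By sign symmetry, it remains to consider types $\nu$ within $n^{-\delta}$ of $\nu_{a_+}$. The law $\mathbb P^\nu$ can be generated by three uniform choices subject to the prescribed counts: label the vertices, mark each half-edge with the label of its partner, and match compatible half-edges.

Explore the computation tree from a fixed half-edge, revealing marks and partners as needed. Choose $c$ so that the tree has at most $n^\delta$ vertices. A fresh half-edge at a vertex labeled $x$ has mark $x'$ with conditional probability at most
$$\frac{nd\,\nu(x,x')}{nd\,\pi(x)-2n^\delta}\le\big(1+O(n^{-\delta})\big)\,\nu_{a_+}(x'\mid x).$$
The kernel $\nu_{a_+}(x'\mid x)$ is the transition kernel of $Q_{a_+}$, whose root probabilities are bounded away from zero.

Multiplying over the tree, the probability that the pair is tree-like and carries a given labeling is at most a constant times the $Q_{a_+}$-probability of that labeling. A union bound over the $nd$ half-edges, together with (14), completes the proof. □

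## References

[1] T. Roosta, M. J. Wainwright, and S. Sastry, "Convergence analysis of reweighted sum-product algorithms," *IEEE Trans. Signal Processing*, vol. 56, 2008.

[2] S. Tatikonda and M. I. Jordan, "Loopy belief propagation and Gibbs measures," in *Proc. UAI*, 2002.

[3] A. T. Ihler, J. W. Fisher III, and A. S. Willsky, "Loopy belief propagation: Convergence and effects of message errors," *J. Machine Learning Research*, vol. 6, 2005.

[4] J. M. Mooij and H. J. Kappen, "Sufficient conditions for convergence of the sum-product algorithm," *IEEE Trans. Info. Theory*, vol. 53, 2007.

[5] A. Dembo and A. Montanari, "Ising models on locally tree-like graphs," *Ann. Appl. Probab.*, vol. 20, 2010.

[6] F. Koehler, "Fast convergence of belief propagation to global optima: Beyond correlation decay," in *NeurIPS*, 2019.

[7] T. Richardson and R. Urbanke, *Modern Coding Theory*, Cambridge University Press, 2008.

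[8] E. Mossel, J. Neeman, and A. Sly, "Belief propagation, robust reconstruction and optimal recovery of block models," *Ann. Appl. Probab.*, vol. 26, 2016.

[9] Q. Yu and Y. Polyanskiy, "Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations," arXiv:2211.15242.

[10] M. Yasuda, S. Kataoka, and K. Tanaka, "Statistical analysis of loopy belief propagation in random fields," arXiv:1503.04585.

[11] S. B. Korada and R. Urbanke, "Exchange of limits: Why iterative decoding works," *IEEE Trans. Info. Theory*, vol. 57, 2011.

[12] D. Gamarnik, D. A. Goldberg, and T. Weber, "Correlation decay in random decision networks," *Math. Oper. Res.*, vol. 39, 2014.

[13] T. Helmuth, W. Perkins, and S. Petti, "Approximation algorithms for the random field Ising model," *SIAM J. Discrete Math.*, vol. 37, 2023.

[14] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, "Correlation inequalities on some partially ordered sets," *Comm. Math. Phys.*, vol. 22, 1971.

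[15] E. Lubetzky and A. Sly, "Cutoff phenomena for random walks on random regular graphs," *Duke Math. J.*, vol. 153, 2010.

[16] T. D. Lee and C. N. Yang, "Statistical theory of equations of state and phase transitions II," *Phys. Rev.*, vol. 87, 1952.

[17] A. Montanari, E. Mossel, and A. Sly, "The weak limit of Ising models on locally tree-like graphs," *Probab. Theory Related Fields*, vol. 152, 2012.

[18] N. Alon, S. Hoory, and N. Linial, "The Moore bound for irregular graphs," *Graphs and Combinatorics*, vol. 18, 2002.

[19] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Univ. Halle*, vol. 12, 1963.

[20] J.-P. Kahane and J. Peyrière, "Sur certaines martingales de Benoit Mandelbrot," *Adv. Math.*, vol. 22, 1976.

[21] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[22] D. Achlioptas and A. Coja-Oghlan, "Algorithmic barriers from phase transitions," in *Proc. FOCS*, 2008.

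[23] N. Ruozzi, "The Bethe partition function of log-supermodular graphical models," in *NIPS*, 2012.
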